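# Optimal Logistic Regret of One-Pass Variational Prediction of Varying Bernoulli Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online prediction of a binary sequence of length $T$, in competition with logit sequences whose squared increments are penalized with coefficient $\lambda$. Konagayoshi and Watanabe obtained regret $\Theta(T/\sqrt\lambda)$ after replacing the logistic loss with its variational approximation. They left open how to choose the variational and smoothness parameters, and what the approximation costs under the true loss. We answer both questions up to constant factors, for large $\lambda$ and $T\ge\lambda$, for one-pass variational predictors. Such a predictor has a constant smoothness parameter $\mu\ge1$. It chooses each variational parameter by an arbitrary rule from the data seen so far, and does not revise it later. With the natural choice $\mu=\lambda$, every rule has worst-case logistic regret $\Omega(T)$. With the best $\mu$ and the best rule, the regret is $\Theta(T/(\lambda^{1/3}\ln\lambda))$, which is polynomially larger than that of exact Bayesian prediction. More generally, we prove a lower bound for every $\mu\ge 1$ and construct a rule that attains it.

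**Keywords:** online prediction, varying Bernoulli process, variational approximation, logistic loss, regret lower bound

## 1. Introduction

In a nonstationary environment, an online predictor is naturally compared with an offline predictor that moves slowly (Herbster and Warmuth, 2001). Koolen et al. (2015) solved this game for the squared loss with a quadratic penalty on the increments. For binary data, Watanabe and Okada (2011) obtained a Kalman-type filter from the quadratic bound on the logistic loss due to Jaakkola and Jordan (2000). Konagayoshi and Watanabe (2019) applied the minimax framework to the same bound and obtained approximate regret $\Theta(T/\sqrt\lambda)$ for a constant variational parameter. They conjectured that this order carries over to the logistic loss when the offline approximation error is negligible. They also asked for methods to choose the variational and smoothness parameters, and for a theoretical account of the approximation.

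Other work does not settle these questions. Exact Bayesian prediction has logistic regret $O(T/\sqrt\lambda)$ by a theorem of Kakade et al. (2005). Upper bounds are known for several online methods with approximate posteriors (Chérief-Abdellatif et al., 2019; Ohn, 2026), and for logistic regression against moving comparators (Zhang et al., 2025; Xie et al., 2026). Among lower bounds, Jacobsen and Orabona (2024) treat squared increments under linear losses. Hazan et al. (2014) exploit the flat tail of the logistic loss, as we do, but for proper learners with features. To our knowledge, no lower bound covering all rules for the variational parameters has been given for this problem, nor any rule with a vanishing worst-case logistic regret per round.

In this study, we determine how far the choice of parameters can improve variational prediction. We define a class of one-pass predictors that contains both the filter of Watanabe and Okada and the strategy of Konagayoshi and Watanabe. The variational parameters may depend arbitrarily on the observed data, and the predictor's own smoothness parameter $\mu\ge1$ may differ from $\lambda$. For large $\lambda$ and $T\ge\lambda$, the best worst-case logistic regret is as follows.

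| Variational parameters | Smoothness parameter | Regret |
|---|---|---|
| fixed in advance | any $\mu\ge1$ | $\Theta(T)$ |
| best one-pass rule | $\mu=\lambda$ | $\Theta(T)$ |
| best one-pass rule | best $\mu$, of order $\lambda^{2/3}\ln^2\lambda$ | $\Theta\big(T/(\lambda^{1/3}\ln\lambda)\big)$ |

Thus no one-pass tuning reaches $T/\sqrt\lambda$ in the worst case. Section 3 presents the class, an optimal rule and the bounds. Section 4 compares them with exact Bayesian prediction. The appendices complete the proofs.

## 2. Settings

### 2.1. Definition

The data are $x_1,\dots,x_T\in\{0,1\}$, and we put $s_t=2x_t-1$. Before seeing $x_t$, the predictor announces a logit $a_t\in\mathbb R$. The logistic loss is
$$\ell(x,a)=-xa+\ln(1+e^a).$$
Let $\sigma(a)=1/(1+e^{-a})$ and $\tau(a)=2\sigma(a)-1=\tanh(a/2)$. The bound of Jaakkola and Jordan (2000) with variational parameter $\xi$ is
$$\ell(x_t,a)\le\tfrac18\,(wa^2-4s_ta)+\mathrm{const}(\xi),\qquad w=\frac{2\tau(\xi)}{\xi}.$$
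As $\xi$ increases from $0$ to $\infty$, $w$ decreases from $1$ to $0$. Choosing $\xi_t$ is therefore the same as choosing $w_t\in(0,1]$. In the notation of Konagayoshi and Watanabe (2019), $w_t=8\phi(\xi_t^2)$.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.2. Regret

With $u_0=u_{T+1}=0$, the regret without approximation is $R=\mathcal L_{\rm on}-\mathcal L_{\rm off}$, where
$$\mathcal L_{\rm on}=\sum_{t=1}^T\ell(x_t,a_t),\qquad \mathcal L_{\rm off}=\min_{u_1,\dots,u_T}\Big\{\sum_{t=1}^T\ell(x_t,u_t)+\lambda\sum_{t=1}^{T+1}(u_t-u_{t-1})^2\Big\}.$$
The penalty equals $\lambda\boldsymbol u^{\rm T}\boldsymbol K\boldsymbol u$, where $\boldsymbol K$ is tridiagonal with $2$ on the diagonal and $-1$ beside it. Throughout, $T\ge\lambda\ge\lambda_0$ for a sufficiently large absolute constant $\lambda_0$.

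## 3. Method

### 3.1. Derivation of One-Pass Variational Predictors

Fix a smoothness parameter $\mu\ge1$, and put $N=\sqrt{8\mu}$ and $n=\lceil N\rceil$. Minimizing
$$\sum_{j<t}(w_ju_j^2-4s_ju_j)+N^2\sum_{j\le t}(u_j-u_{j-1})^2$$
over $u_1,\dots,u_{t-1}$ leaves $p_tu_t^2-2z_tu_t+\mathrm{const}$. Here $p_1=N^2$, $z_1=0$, and
$$q_t=p_t+w_t,\qquad \rho_t=\frac{N^2}{N^2+q_t},\qquad p_{t+1}=\rho_tq_t,\qquad z_{t+1}=\rho_t(z_t+2s_t).\tag{1}$$
The one-step-ahead mean of the variational Bayesian filter is $m_t=z_t/p_t$. Eq. (1) gives
$$m_{t+1}=\frac{p_tm_t+2s_t}{p_t+w_t},\qquad p_{t+1}-p_t=w_t-\frac{p_{t+1}q_t}{N^2},\qquad z_{t+1}-z_t=2s_t-\frac{z_{t+1}q_t}{N^2}.\tag{2}$$

**Definition 1.** A *one-pass variational predictor* with parameter $\mu$ runs Eq. (1) and predicts
$$a_t=\frac{z_t}{p_t+r_t},\qquad 0\le r_t\le 2N^{2/3}+\frac{N^2}{T+1-t}.\tag{3}$$
Here $r_t$ is any function of $x_1,\dots,x_{t-1}$, and $w_t\in(0,1]$ is any function of $x_1,\dots,x_t$. Both may depend on $T,\lambda,\mu$. We write $V(T,\lambda,\mu)$ for the infimum of $\max_{\boldsymbol x}R$ over these predictors.

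No limit is placed on the time or memory used to choose $w_t$ and $r_t$. The Bayesian filter is the case $r_t=0$.

The function $\psi(y)=(1/y+1/N^2)^{-1}$ is increasing and subadditive. It satisfies $\psi(N^2/j)=N^2/(j+1)$ and $\psi(Y+Y^2/N^2)\le Y$ for $Y>0$. Hence
$$\psi\Big(Y+\frac{Y^2}{N^2}+\frac{N^2}{j}\Big)\le Y+\frac{N^2}{j+1}.\tag{4}$$
Since $p_{t+1}=\psi(p_t+w_t)$, induction with $Y=N$ yields
$$N^2/t\le p_t\le N+N^2/t,\qquad\text{and so}\quad p_t\le2N,\quad q_t\le3N\quad(t\ge n).\tag{5}$$

### 3.2. The Minimax Strategy as a Special Case

Given $w_1,\dots,w_T$, let $\boldsymbol\Phi=\mathrm{diag}(w_t/8)$. The strategy of Konagayoshi and Watanabe (2019, Theorem 1) starts from $\boldsymbol R_T=(\boldsymbol\Phi+\mu\boldsymbol K)^{-1}$ and sets
$$\boldsymbol R_t=\begin{pmatrix}\boldsymbol A_t&\boldsymbol b_t\\ \boldsymbol b_t^{\rm T}&c_t\end{pmatrix},\qquad \boldsymbol R_{t-1}=\boldsymbol A_t+\frac{w_t}{8}\boldsymbol b_t\boldsymbol b_t^{\rm T},\qquad a_t=\frac14(s_1,\dots,s_{t-1})\,\boldsymbol b_t .$$

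**Lemma 1.** *For all $w_1,\dots,w_T\in(0,1]$, this prediction has the form of Eq. (3).*

**Proof.** We extend their rank-one calculation for constant $w_t$, which follows Koolen et al. (2015). Let $\boldsymbol G_t$ be the leading $t\times t$ block of $\boldsymbol\Phi+\mu\boldsymbol K$. Put $\boldsymbol v_1=1$ and $\boldsymbol v_{t+1}=(\rho_t\boldsymbol v_t^{\rm T},1)^{\rm T}$. Block inversion gives, inductively,
$$\boldsymbol G_t^{-1}=(\boldsymbol G_{t-1}^{-1}\oplus0)+(\rho_t/\mu)\boldsymbol v_t\boldsymbol v_t^{\rm T}.$$
Backward induction then gives $\boldsymbol R_t=(\boldsymbol G_{t-1}^{-1}\oplus0)+c_t\boldsymbol v_t\boldsymbol v_t^{\rm T}$, with
$$c_T=\rho_T/\mu,\qquad c_{t-1}=\rho_{t-1}/\mu+\rho_{t-1}^2c_t(1+w_tc_t/8).$$
Thus $\boldsymbol b_t=c_t\rho_{t-1}\boldsymbol v_{t-1}$ and $a_t=c_tz_t/8$. Writing $8/c_t=q_t+f_t$, the recursion becomes
$$f_T=N^2,\qquad f_{t-1}=\psi\Big(f_t+\frac{w_t^2}{q_t+f_t+w_t}\Big)\le\psi\Big(f_t+\frac1{f_t+1}\Big).$$
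The last expression increases with $f_t$. Eq. (4) with $Y=N^{2/3}$, for which $Y^2/N^2=1/Y$, gives $0<f_t\le N^{2/3}+N^2/(T+1-t)$. Take $r_t=w_t+f_t$. ∎

The values $w_t,\dots,w_T$ affect $a_t$ only through $r_t$. Definition 1 therefore covers this strategy even when the present and future variational parameters are chosen afresh in every round.

### 3.3. Variational Parameters Fixed in Advance

**Theorem 1.** *If $w_t$ and $r_t$ do not depend on the data, then $\max_{\boldsymbol x}R\ge cT$ for every $\mu\ge1$.*

**Proof.** In this case $a_t$ is a fixed linear form in $s_1,\dots,s_{t-1}$. Let $A_t$ be the sum of its coefficients. Draw the data independently with mean $\sigma(u)$, where $u\in\{1,2\}$. By Jensen's inequality,
$$\mathbb E[\ell(x_t,a_t)-\ell(x_t,u)]\ge \mathrm{KL}\big(\sigma(u)\,\|\,\sigma(A_t\tau(u))\big).$$
The sum of the right side over $u=1,2$ is continuous in $A_t$ and diverges as $|A_t|\to\infty$. It never vanishes, because $1/\tau(1)\ne2/\tau(2)$. It is therefore at least an absolute constant.

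The offline sequence $u_t=u\min\{1,t/\sqrt\lambda,(T+1-t)/\sqrt\lambda\}$ shows that $\mathcal L_{\rm off}\le\sum_t\ell(x_t,u)+C\sqrt\lambda$. Hence $\mathbb ER\ge cT-C\sqrt\lambda$ for one of the two values of $u$. ∎

Conversely, $w_t\equiv1$ makes $m_{t+1}$ a convex combination of $m_t$ and $2s_t$. Then $|a_t|\le2$ and $R\le3T$.

### 3.4. Derivation of an Adaptive Rule

We choose $w_t$ so that $m_t$ performs an implicit mirror descent on the true loss, with a regularizer whose second derivative is $H_t/4$. The constraint $w_t\le1$ forces $H_t$ to be close to $p_t$ near the origin, so $H_t$ must vary with time. We design it so that its growth is always paid for by the curvature of the loss.

Let $\alpha=\sqrt{1-3e^{-2}}$. For a constant $\gamma>1$, define
$$g(\beta)=\begin{cases}\alpha^2\beta&(0\le\beta\le2),\\2-3\beta e^{-\beta}&(\beta>2),\end{cases}\qquad \kappa(\beta)=\begin{cases}1/\beta&(0<\beta\le2),\\ \dfrac{4\gamma\,\sigma(\beta)}{\beta(2+\beta)}&(\beta>2).\end{cases}$$
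The function $g$ is continuous and increases to $2$. Put $\zeta(\beta)=\sqrt{\beta g(\beta)}$ and $\nu=\zeta'/(\kappa\zeta)$, using the left derivative at $2$. The following lemma, proved in Appendix B, fixes $\gamma$.

**Lemma 2.** *There are $\gamma\in(1,1.1]$ and $c_0>0$ such that, at every $\beta\ge1/2$,*

*(i) $(1+c_0)\dfrac{2(1+\tau)}{2+\beta}\le\beta\kappa\le1$;*

*(ii) $2(1-\tau)\nu\le(1-c_0)(2-g)$;*

*(iii) $2(1+\tau)\nu\ge(1+c_0)(2+g)$.*

*Moreover, (iv) $1-\alpha^2\le3.9\,\sigma'$ on $[0,2]$, and $\kappa\cdot(2-g)\le3.9\,\sigma'$ on $(2,\infty)$.*

The rule has a clipping level $L$ with $3\le L\le\ln N$. It always takes $r_t=0$, and it takes $w_t=1$ for $t<n$. For $t\ge n$, let
$$H_t(\beta)=\begin{cases}\max\{p_t,\alpha N\}&(|\beta|\le2),\\ \kappa(|\beta|)\max\{|z_t|,N\zeta(|\beta|)\}&(|\beta|>2).\end{cases}$$
Write $a=m_t$. The equation $\int_a^bH_t=2(s_t-\tau(b))$ has a unique real solution $b$, and $b-a$ has the sign of $s_t$. Project this solution onto $[-L,L]$ and call the result $b$. Then
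$$\int_a^bH_t(\beta)\,d\beta=2\theta\,(s_t-\tau(b)),\qquad\theta\in[0,1],\quad\theta=1\text{ unless }b=s_tL.\tag{6}$$
The rule sets
$$w_t=\frac{2s_t-p_t(b-a)}{b}\qquad(w_t=1\text{ if }b=0).\tag{7}$$
Appendix A.1 shows that, for large $N$, this value lies in $(0,1]$ and gives $m_{t+1}=b$.

### 3.5. Evaluation of Upper and Lower Bounds of Regret

**Theorem 2.** *For all $T\ge\lambda\ge\lambda_0$ and $\mu\ge1$,*
$$V(T,\lambda,\mu)\asymp T\left(\frac1{\sqrt\mu}+\frac{\min\{1,\mu/\lambda\}}{\ln^3(e+\lambda/\mu)}\right).$$
*The upper bound is attained with $r_t=0$. In particular,*
$$V(T,\lambda,\lambda)\asymp T,\qquad \inf_{\mu\ge1}V(T,\lambda,\mu)\asymp\frac{T}{\lambda^{1/3}\ln\lambda}.$$

The first display is proved in Appendix A. Its first term decreases in $\mu$, and its second term increases. Both are of order $1/(\lambda^{1/3}\ln\lambda)$ at $\mu=\lambda^{2/3}\ln^2\lambda$, which gives the infimum.

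The first term is the cost of following noise. The second comes from bursts of $k$ zeros that occupy a fraction $e^{-L}$ of a sequence of ones. To hold its logit near $L$, the predictor must build up precision of order $N/\sqrt L$. Its logit then barely moves for $k\approx N/L^{3/2}$ rounds, so it pays about $L$ for each zero. The offline predictor pays only $\ln(\lambda/k^2)+O(1)$. The difference becomes positive once $e^{-L}$ is a small multiple of $k^2/\lambda$.

## 4. Comparison with Exact Bayesian Prediction

Kakade et al. (2005) proved the following for a log-loss with $|\partial_a^2\ell|\le1/4$. Bayesian prediction with the prior $\mathcal N(\boldsymbol0,\boldsymbol\Sigma)$ satisfies, for all $\boldsymbol x$ and $\boldsymbol u$,
$$\mathcal L_{\rm on}\le\sum_t\ell(x_t,u_t)+\tfrac12\boldsymbol u^{\rm T}\boldsymbol\Sigma^{-1}\boldsymbol u+\tfrac12\ln\det(\boldsymbol I+\boldsymbol\Sigma/4).$$
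Take $\boldsymbol\Sigma=(2\lambda\boldsymbol K)^{-1}$. The eigenvalues of $\boldsymbol K$ are $4\sin^2\frac{\pi j}{2(T+1)}\ge\frac{4j^2}{(T+1)^2}$, so
$$R\le\frac12\int_0^\infty\ln\Big(1+\frac{(T+1)^2}{32\lambda y^2}\Big)dy=\frac{\pi(T+1)}{2\sqrt{32\lambda}}.$$
This prior corresponds to $\mu=\lambda$. By Theorem 2, every one-pass variational predictor for the same model is worse by a factor $\Omega(\sqrt\lambda)$. Even after $\mu$ is optimized, a factor $\Omega(\lambda^{1/6}/\ln\lambda)$ remains.

## 5. Conclusion

We determined the order of the best worst-case logistic regret of one-pass variational prediction for every constant smoothness parameter $\mu\ge1$, when $T\ge\lambda\ge\lambda_0$. A vanishing regret per round requires both adaptive variational parameters and $\mu=o(\lambda)$, and the best attainable order is $T/(\lambda^{1/3}\ln\lambda)$. Our constants are not optimized and give no useful estimate for small $\lambda$. The lower bound does not cover methods that revise past variational parameters, vary $\mu$ over time, or transform the output of Eq. (3). It remains open how much revision of the past is needed to recover $T/\sqrt\lambda$.

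## References

B.-E. Chérief-Abdellatif, P. Alquier, and M. E. Khan. A generalization bound for online variational inference. *ACML*, 2019.

E. C. Hall and R. M. Willett. Dynamical models and tracking regret in online convex programming. *ICML*, 2013.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 1:281–309, 2001.

T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10:25–37, 2000.

A. Jacobsen and F. Orabona. An equivalence between static and dynamic regret minimization. arXiv:2406.01577, 2024.

S. M. Kakade, M. W. Seeger, and D. P. Foster. Worst-case bounds for Gaussian process models. *NIPS*, 2005.

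K. Konagayoshi and K. Watanabe. Minimax online prediction of varying Bernoulli process under variational approximation. *ACML*, 2019.

W. M. Koolen, A. Malek, P. L. Bartlett, and Y. Abbasi-Yadkori. Minimax time series prediction. *NIPS*, 2015.

B. Kulis and P. L. Bartlett. Implicit online learning. *ICML*, 2010.

I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

K. Watanabe and M. Okada. Approximate Bayesian estimation of varying binomial process. *IEICE Trans. Fundamentals*, E94-A(12):2879–2885, 2011.

Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

Y.-J. Zhang, P. Zhao, and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.

## Appendix A. Upper and Lower Bounds of Regret

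Put
$$\chi=\max\{1,\lambda/N^2\},\qquad \eta=\frac1{\chi\ln^3(e+\chi)}.$$
We must show that $V\asymp T(1/N+\eta)$.

### A.1. Upper Bound

Lemmas 3–5 concern the rule of Section 3.4 with $N\ge N_0$, a large absolute constant. The symbol $o(1)$ refers to $N\to\infty$, uniformly in the round, the data and $L\in[3,\ln N]$.

**Lemma 3.** *For all $t\ge n$, we have $w_t\in(0,1]$, $m_{t+1}=b$, and*
$$|m_t|\le L,\qquad p_t\ge N\zeta(|m_t|)/|m_t|,\tag{8}$$
*where the last bound means $p_t\ge\alpha N$ if $m_t=0$.*

**Proof.** While $w_t=1$, we have $|m_t|\le2$. We also have $p_t\ge N-1$, because $\psi(N)\ge N-1$. Hence Eq. (8) holds at $t=n$. Assume it at $t$. By Eqs. (2) and (7), $m_{t+1}=b$ will follow once $w_t$ is shown to be admissible.

Let $I$ be the interval between $a$ and $b$. Since $H_t(\beta)\ge cN(1+|\beta|)^{-3/2}$, Eq. (6) gives first $|b-a|=o(1)$ and then
$$|b-a|\le C(1+|b|)^{3/2}\,|s_t-\tau(b)|/N.\tag{9}$$

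*Case $|b|<1$.* Here $H_t=p_t$ on $I$ and $\theta=1$, so $p_t(b-a)=2(s_t-\tau(b))$. This gives $w_t=2\tau(b)/b\in(0.9,1]$ and $m_{t+1}=b$, including when $b=0$. If $p_{t+1}<\alpha N$, then Eq. (2) and $q_t\le(1+3/N)p_{t+1}$ give
$$p_{t+1}-p_t\ge0.9-(1+3/N)\alpha^2>0.$$
This contradicts $p_t\ge\alpha N$, so Eq. (8) holds at $t+1$.

*Case $|b|\ge1$.* By symmetry, let $b\ge1$. The functions $\beta$, $\zeta$, $1\pm\tau$ and $2\pm g$ have Lipschitz logarithms on $[1/2,\infty)$. Each is therefore constant on $I$ up to a factor $1+o(1)$. Since $z_t=p_ta\ge N\zeta(a)$, both branches of $H_t$ satisfy
$$H_t(\beta)=(1+o(1))\,\kappa(\beta)z_t=(1+o(1))\,\beta\kappa(\beta)p_t\qquad(\beta\in I).\tag{10}$$
Let $\iota$ be the mean of $H_t/p_t$ on $I$ (its value, if $I$ is a point). Lemma 2(i) and Eqs. (6), (7) give
$$\frac{2(1+\tau(b))}{2+b}\le\iota\le1+o(1),\qquad w_tb=2s_t-\frac{2\theta(s_t-\tau(b))}{\iota}.$$
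If $s_t=-1$, then $\theta=1$, and these relations give $0<w_tb\le b$. If $s_t=1$, they give $0<2-(2+b)e^{-b}\le w_tb\le2$, which suffices for $b\ge2$. For $s_t=1$ and $1\le b<2$, we have $\theta=1$ and $w_tb\le2\tau(b)+o(1)\le b$. Thus $w_t\in(0,1]$.

It remains to show $z_{t+1}\ge N\zeta(b)$. Suppose otherwise. Then
$$\frac{z_{t+1}q_t}{N^2}\le\Big(1+\frac3N\Big)\frac{z_{t+1}^2}{bN^2}\le g(b)+\frac6N,$$
so Eq. (2) gives
$$z_{t+1}-z_t\ge2s_t-g(b)-6/N.\tag{11}$$
In particular $N\zeta(a)\le z_t\le N\zeta(b)+5$, and Eq. (10) becomes $H_t=(1+o(1))N\kappa\zeta$ on $I$. As $\zeta'=\nu\kappa\zeta$, Eq. (6) yields
$$N(\zeta(b)-\zeta(a))=(1+o(1))\,2\theta\,(s_t-\tau(b))\,\bar\nu,$$
where $\bar\nu$ is a weighted mean of $\nu$ on $I$.

By Lemma 2(ii) and (iii), this is at most $(1-c_0/2)(2-g(b))$ if $s_t=1$, and at most $-(1+c_0/2)(2+g(b))$ if $s_t=-1$. Both bounds are at most the right side of Eq. (11), because
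$$2-g(b)\ge2-g(\ln N)=3(\ln N)/N.$$
Hence $z_{t+1}-N\zeta(b)\ge z_t-N\zeta(a)\ge0$, a contradiction. ∎

**Lemma 4.** *Let $\Gamma=N^2e^L/L^3$. For $t\ge n$ and $|\beta|\le L$,*
$$H_{t+1}(\beta)-H_t(\beta)\le3.9\,\sigma'(\beta),\qquad H_t(\beta)^2\le C\,\Gamma\sigma'(\beta).$$

**Proof.** By symmetry let $\beta\ge0$. For the first claim we may assume $H_{t+1}(\beta)>H_t(\beta)$.

If $\beta\le2$, then $p_{t+1}>\alpha N$. Since $q_t\ge p_{t+1}$, Eq. (2) bounds the increase by $p_{t+1}-p_t\le1-\alpha^2$.

If $\beta>2$, then $|z_{t+1}|>N\zeta(\beta)$, and Eq. (2) gives
$$|z_{t+1}|-|z_t|\le2-\frac{z_{t+1}^2}{|b|N^2}\le2-g(\beta).$$
For $|b|\le\beta$ the last step uses $|z_{t+1}|>N\zeta(\beta)$. For $|b|>\beta$ it uses Eq. (8) and the monotonicity of $g$. Lemma 2(iv) now gives the first claim.

The first inequality in this display holds, with $b=m_{t+1}$, in every round in which $z_{t+1}\ne0$. Since $|b|\le L$, induction from $z_1=0$ gives $|z_t|\le N\sqrt{2L}$. Hence $H_t(\beta)\le CN\sqrt L/(1+\beta^2)$. The second claim follows from $\sigma'(\beta)\ge e^{-\beta}/4$ and $e^\beta/(1+\beta^2)^2\le Ce^L/L^4$. ∎

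**Lemma 5.** *There is an absolute constant $C_1$ such that, if $\lambda\ge C_1\Gamma$, then $R\le CTe^{-L}$ for every $\boldsymbol x$.*

**Proof.** We use the Bregman-divergence analysis of tracking (Herbster and Warmuth, 2001; Hall and Willett, 2013) with an implicit step (Kulis and Bartlett, 2010). As in Hazan et al. (2007), the curvature of the loss absorbs the growth of the regularizer.

Let $\boldsymbol u$ be the optimal offline sequence clipped to $[-L,L]$. Clipping adds at most $Te^{-L}$ to its loss and does not increase its penalty. Define the nonnegative quantities
$$B_t(u,b)=\frac14\int_u^b(\beta-u)H_t(\beta)\,d\beta,\qquad D(u,b)=\int_u^b(\beta-u)\sigma'(\beta)\,d\beta=\mathrm{KL}(\sigma(b)\|\sigma(u)).$$
For $|u|\le L$, Eq. (6) gives
$$B_t(u,b)-B_t(u,a)\le\frac{b-u}4\int_a^bH_t=\theta(b-u)(x_t-\sigma(b))\le(b-u)(x_t-\sigma(b)).$$
The last step holds because $\theta<1$ forces $b=s_tL$, in which case the product is nonnegative. Also
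$$\ell(x_t,b)-\ell(x_t,u)=(\sigma(b)-x_t)(b-u)-D(u,b).$$
Since $\ell$ is 1-Lipschitz in the logit,
$$\ell(x_t,a)-\ell(x_t,u_t)\le|b-a|+B_t(u_t,a)-B_t(u_t,b)-D(u_t,b).\tag{12}$$

Next write $\sigma(\beta)=\sin^2\vartheta_\beta$ with $\vartheta_\beta\in(0,\pi/2)$. Then $\int_u^b\sqrt{\sigma'}=2(\vartheta_b-\vartheta_u)$, while Jensen's inequality gives
$$D(u,b)\ge-2\ln\cos(\vartheta_b-\vartheta_u)\ge(\vartheta_b-\vartheta_u)^2.$$
Lemma 4 therefore implies
$$|\partial_uB_{t+1}(u,b)|=\frac14\Big|\int_u^bH_{t+1}\Big|\le C\sqrt{\Gamma D(u,b)},\qquad \partial_u^2B_{t+1}(u,b)=\frac{H_{t+1}(u)}4\le C\Gamma,$$
the latter almost everywhere. It also implies $B_{t+1}\le B_t+0.975D$. With $\delta_t=u_{t+1}-u_t$, we obtain
$$\begin{aligned}B_{t+1}(u_{t+1},b)&\le B_t(u_t,b)+0.975D(u_t,b)+C\sqrt{\Gamma D(u_t,b)}\,|\delta_t|+C\Gamma\delta_t^2\\&\le B_t(u_t,b)+D(u_t,b)+C_1\Gamma\delta_t^2.\end{aligned}$$
Insert this in Eq. (12) and sum over $t\ge n$. The terms $B_t(u_t,m_t)$ telescope, and the offline penalty cancels $C_1\Gamma\sum\delta_t^2$. The first $n-1$ rounds cost at most $CN$, and $B_n(u_n,m_n)\le CNL^{3/2}$. Hence
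$$R\le Te^{-L}+CNL^{3/2}+\sum_{t=n}^T|m_{t+1}-m_t|.$$

If $s_tb\ge0$, then $|s_t-\tau(b)|\le2e^{-|b|}$, and Eq. (9) gives $|b-a|\le C/N$. If $s_tb<0$, the step moves toward $0$ without crossing it, so $|b-a|=|a|-|b|$. In both cases $|b-a|\le|a|-|b|+C/N$, and the last sum is at most $2+CT/N$. Finally, $1/N\le e^{-L}$, and $Te^{-L}\ge\lambda e^{-L}\ge C_1N^2/L^3\ge NL^{3/2}$. ∎

**Proof of the upper bound in Theorem 2.** If $N<N_0$ or $\lambda<C_1N^2$, then $1/N+\eta\ge c$, and $w_t\equiv1$ suffices. Otherwise let $L^*\ge3$ solve $e^{L^*}/(L^*)^3=\lambda/(C_1N^2)$, so that $e^{-L^*}\asymp\eta$. Lemma 5 with $L=\min\{L^*,\ln N\}$ gives $R\le CT(1/N+\eta)$. ∎

### A.2. Lower Bound

Fix any one-pass variational predictor.

**Lemma 6.** *If $T\ge10N$, then $\max_{\boldsymbol x}R\ge cT/N$.*

**Proof.** Let the data be independent fair bits. For $n\le t\le T-2n$, Eqs. (2) and (5) give
$$2\Big|\sum_{j=t}^{t+n-1}s_j\Big|\le|z_t|+|z_{t+n}|+\frac3N\sum_{j=t+1}^{t+n}|z_j|.$$
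By Khintchine's inequality, the left side has expectation at least $c\sqrt N$. Summing over $t$ and using $n\le1.5N$, we get $\sum_{j=n}^{T-n}\mathbb E|z_j|\ge cT\sqrt N$.

In this range $p_j+r_j\le5N$, so $\frac1T\sum_t\mathbb E|a_t|\ge c/\sqrt N$. Comparison with $\boldsymbol u=\boldsymbol0$ and Jensen's inequality give
$$\mathbb ER\ge\sum_t\mathbb E\ln\cosh(a_t/2)\ge T\ln\cosh(c/\sqrt N)\ge cT/N.\qquad∎$$

**Lemma 7.** *If the zeros of $\boldsymbol x$ form $J\ge0$ disjoint blocks of length $k\le\sqrt\lambda$, possibly adjacent, then*
$$\mathcal L_{\rm off}\le Jk\big(\ln(\lambda/k^2)+11\big)+10\sqrt\lambda .$$

**Proof.** To each block attach the function $U(t)=2\ln\big((h+d(t))/\sqrt\lambda\big)$, where $h=\lambda/k$ and $d(t)$ is the distance from $t$ to the block. Attach the same function with $h=\sqrt\lambda$ to each of the points $0$ and $T+1$. Let $u_t$ be the minimum of all these functions. They are nonnegative, so $u_0=u_{T+1}=0$.

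Each zero costs at most $u_t+1\le\ln(\lambda/k^2)+1$. Each one costs at most $e^{-u_t}\le\sum_Ue^{-U(t)}$. Also $(u_{t+1}-u_t)^2\le\sum_U(U(t+1)-U(t))^2$. One side of one function thus contributes to the loss on ones and to the penalty at most
$$\sum_{d\ge1}\frac{\lambda}{(h+d)^2}+4\lambda\sum_{d\ge0}\Big(\int_{h+d}^{h+d+1}\frac{dy}{y}\Big)^2\le5\lambda\int_h^\infty\frac{dy}{y^2}=\frac{5\lambda}h.$$
Each block has two sides, and each endpoint has one. ∎

**Lemma 8.** *There is an absolute constant $L_0$ with the following property. Suppose $L\ge L_0$, $N\ge L^5$ and $T\ge NL^2$. Let $k$ be a positive integer with $k\le\min\{N/L^{3/2},\sqrt\lambda\}$ and $\ln(\lambda/k^2)\le L-100$. Then*
$$\max_{\boldsymbol x}R\ge e^{-L}T-10\sqrt\lambda.$$

**Proof.** Put $\epsilon=e^{-L}$, $\Delta=N/L^{3/2}$ and $Z=N\sqrt L/4$. Place as many consecutive blocks of length $k$ as possible in $[n,T/2]$. They cover $T'\ge T/3$ rounds. Independently fill each block with zeros with probability $\epsilon$, and with ones otherwise. All other data are ones. We show that
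$$\mathbb E\mathcal L_{\rm on}\ge\epsilon T'(L-86).\tag{13}$$
Lemma 7 gives $\mathbb E\mathcal L_{\rm off}\le\epsilon T'(L-89)+10\sqrt\lambda$, so Eq. (13) proves the lemma.

Call a block starting at $t$ *rigid* if $z_t\ge Z/2$. This event and $m_t$ are determined by the data before the block.

*Step 1: rigid blocks are costly.* Let $j$ be a round of a rigid block starting at $t$. For $t\le i\le j$, put $\pi_i=\prod_{l=t}^{i-1}\rho_l^{-1}$. By Eq. (5), $1\le\pi_i\le(1+3/N)^k\le2$. Eq. (1) gives
$$a_j=\frac{z_t+2\sum_{i=t}^{j-1}\pi_is_i}{p_t+\sum_{i=t}^{j-1}\pi_iw_i+\pi_jr_j}.$$
We have $k\le\Delta$, $r_j\le2N^{2/3}+2N^2/T\le4\Delta$, and $\Delta/z_t\le8/L^2$. Whatever the data and the parameters in the block, $m=m_t>0$ therefore satisfies
$$\frac{1-32/L^2}{1/m+80/L^2}\le a_j\le(1+32/L^2)\,m.$$
Consequently $a_j\ge\min\{m,L\}-81$, and $a_j\le m+1$ if $m\le L$.

Condition on the data before the block, and recall that $\ell(0,a)\ge a$. If $m\ge L$, the expected loss in round $j$ is at least $\epsilon(L-81)$. If $m<L$, it is at least
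$$\epsilon(m-81)+(1-\epsilon)\ln(1+e^{-m-1})\ge\epsilon\big(m-81+e^{L-m-3}\big)\ge\epsilon(L-83).$$

*Step 2: almost all blocks are rigid.* We may assume $\mathbb E\mathcal L_{\rm on}\le\epsilon LT$, since otherwise Eq. (13) holds. Call a round $t\ge n$ *bad* if $x_t=0$ or $a_t\le L/2$, and let $M$ be the number of bad rounds. A bad round with $x_t=1$ costs at least $e^{-L/2}/2$. Hence
$$\mathbb EM\le\epsilon T+2e^{L/2}\epsilon LT\le3Le^{-L/2}T.$$
Let $y_t$ be the projection of $z_t$ onto $[0,Z]$. In every round $t\ge n$ we have $\rho_t\ge1-3/N$, and so
$$y_{t+1}\ge y_t-2-3Z/N\ge y_t-\sqrt L.$$
In a round that is not bad, $s_t=1$, $z_t>0$ and $p_t<2z_t/L$. Thus $z_{t+1}\ge F(z_t)$, where
$$F(z)=\frac{z+2}{1+(1+2z/L)/N^2}.$$
This function is increasing for $z\ge0$. On $[0,Z]$ it satisfies $F(z)\ge z+1$, because $(z+2)(1+2z/L)\le8Z^2/L=N^2/2$. In such a round, therefore, $y_{t+1}\ge\min\{y_t+1,Z\}$.

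Summing the increments of $y_t$, we find that at most $Z+(\sqrt L+1)M$ rounds $t\ge n$ have $z_t\le Z-1$. Every round of a nonrigid block is among them, since there $z_j\le Z/2+2k\le Z-1$. For large $L_0$, the expected number of rounds in nonrigid blocks is thus at most
$$N\sqrt L/4+6L^{3/2}e^{-L/2}T\le T/L.$$

The two steps give $\mathbb E\mathcal L_{\rm on}\ge\epsilon(L-83)(T'-T/L)\ge\epsilon T'(L-86)$, which is Eq. (13). ∎

**Proof of the lower bound in Theorem 2.** If $\eta\le1/N$, then $N\le\sqrt\lambda$, so $T\ge10N$ and Lemma 6 suffices.

Suppose $\eta>1/N$. Then $N>\chi\ge\lambda/N^2$, so $N>\lambda^{1/3}$ and $\chi\le\lambda^{1/3}$. Hence $\eta T\ge\lambda^{2/3}/\ln^3\lambda$, and it is enough to prove $\max_{\boldsymbol x}R\ge c\eta T-10\sqrt\lambda$. Define $L\ge3$ and $k$ by
$$L-3\ln L=\ln\chi+\max\{L_0,102\},\qquad k=\big\lfloor\min\{N,\sqrt\lambda\}/L^{3/2}\big\rfloor.$$
Then $e^{-L}\asymp\eta$ and $L\le C\ln\lambda$. For large $\lambda_0$ we have $N\ge L^5$, $k\ge1$, and
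$$\ln(\lambda/k^2)\le\ln\chi+3\ln L+\ln4\le L-100.$$
If $T\ge NL^2$, Lemma 8 applies.

Otherwise $N>\lambda/L^2>\sqrt\lambda$, so $\chi=1$ and $L$ is an absolute constant. Since $|z_t|\le2t$ and $p_t\ge N^2/t$, we have $|a_t|\le2T^2/N^2\le2L^4$. The all-ones sequence then has $\mathcal L_{\rm on}\ge cT$, while $\mathcal L_{\rm off}\le10\sqrt\lambda$ by Lemma 7. ∎

## Appendix B. Proof of Lemma 2

On $[1/2,2]$ we have $\beta\kappa=\nu=1$. With $c_0=0$, the first inequality of (i) reduces to $2\tau\le\beta$, and both (ii) and (iii) reduce to $g\le2\tau$. These hold strictly, because $\alpha^2<0.6<\tanh1\le2\tau/\beta<1$. Compactness supplies $c_0>0$. For (iv), on $[0,2]$ we have $(1-\alpha^2)/\sigma'\le3(1+e^{-2})^2<3.9$.

Now let $\beta>2$ and $d=3\beta e^{-\beta}=2-g$. Then $d<0.82$ and $(\beta-1)d\le12e^{-2}<1.63$. Direct differentiation gives
$$2(1+\tau)\nu=\frac{2+\beta}{2\gamma}\Big(1+\frac{(\beta-1)d}{2-d}\Big).\tag{14}$$

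(i) We have $\beta\kappa=2\gamma(1+\tau)/(2+\beta)$. This decreases in $\beta$, so it is at most $1.1\,\sigma(2)<1$. The lower bound holds for $c_0\le\gamma-1$.

(ii) Since $1-\tau=e^{-\beta}(1+\tau)$, Eq. (14) gives $2(1-\tau)\nu\le2.4\,\beta e^{-\beta}=0.8\,d$.

(iii) By Eq. (14), $2(1+\tau)\nu/(2+g)=Q(\beta)/\gamma$, where
$$Q(\beta)=\frac{(2+\beta)(2+(\beta-2)d)}{2(2-d)(4-d)}.$$
The function $Q$ is continuous on $[2,\infty)$ and tends to infinity. It suffices to show $Q>1$, since we can then choose $\gamma\in(1,1.1]$ below $\min Q$.

The inequality $Q>1$ is equivalent to $d(\beta^2+8-2d)>2(6-\beta)$, which is clear for $\beta\ge6$. On $[2,6)$ it follows from
$$\frac{3\beta(\beta^2+6)e^{-\beta}}{2(6-\beta)}>1.$$
The left side equals $7.5/e^2>1$ at $\beta=2$, and its logarithmic derivative is
$$\Big(\frac1\beta+\frac1{6-\beta}\Big)+\frac{2\beta}{\beta^2+6}-1.$$
This is at least $\frac23+\frac13-1=0$ on $[2,4.5]$, and at least $\frac89+\frac27-1>0$ on $[4.5,6)$.

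(iv) Since $\sigma'=\sigma^2e^{-\beta}$, we have $\kappa d/\sigma'=12\gamma/((2+\beta)\sigma)\le3.3/\sigma(2)<3.9$. ∎
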